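# Robustness of optimal forecasts under irregular and incomplete observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The path-dependent neural jump ODE of Krach, Nübel and Teichmann learns the conditional expectation of a process given irregular and incomplete observations. We ask whether this target is robust: if each observed value changes by at most $\varepsilon$, does the optimal forecast change by $O(\varepsilon)$, whatever the number, times and masks of the observations? We give a complete answer for diffusions with smooth Lipschitz drift and non-degenerate additive noise. The forecast is robust on bounded data if and only if, for every union $S$ of admissible masks, the $S\times S$ block of the curl of the drift depends only on the coordinates in $S$. Otherwise, errors of size $O(1/n)$ in $n$ observations can move the forecast by a fixed amount. The proof rests on a maximum principle for asynchronously observed correlated Brownian motions. We identify its optimal constant and show that it extends to fractional Brownian motions exactly when $H\le 1/2$.

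## 1 Introduction

Time series in finance and medicine are recorded at irregular times, and often only some coordinates are recorded at each time. The $L^2$-optimal forecast from such data is a conditional expectation. Extending Herrera et al. (2021), Krach et al. (2022) prove that the path-dependent neural jump ODE (PD-NJ-ODE) converges to it.

Recorded values also have finite precision. Prices are rounded to ticks, and sensors have a resolution. Each error is small, but the errors need not be independent, and their sum grows with the number of observations. The theory of the PD-NJ-ODE assumes continuity of the forecast in the variation norm of the interpolated observation path, which controls such errors only through their sum. It also assumes that the forecast is polynomially bounded by the running maximum of the process, with one constant for all observation patterns. This suggests the question studied here.

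> For which processes, and which families of masks, is the optimal forecast controlled by the largest error in the data, uniformly over all observation patterns?

The question is not trivial even for correlated Brownian motions. Each observation of one coordinate corrects the forecasts of all the others, and these corrections feed into later ones. We show that they never accumulate beyond a constant, which we identify (Theorem 3.1).

Our main result (Theorem 4.1) treats diffusions $dX_t=b(X_t)\,dt+dW_t$ with noise covariance $\Sigma$. Define
$$\Omega_{kl}=\sum_{j=1}^d\big(\Sigma_{jk}\,\partial_jb_l-\Sigma_{jl}\,\partial_jb_k\big).\tag{1}$$
When all masks are allowed, the forecast is robust if and only if each $\Omega_{kl}(x)$ depends only on $(x_k,x_l)$. Every such diffusion is therefore robust in dimension two. In dimension three there is a bounded smooth drift for which data in $[0,1]$ produce arbitrarily large forecasts.

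### 1.1 Related work

The closest results belong to robust filtering, where a fixed set of coordinates is observed continuously and the others never. For independent noises, the filter is locally Lipschitz in the supremum norm of the observation path (Clark, 1978; Clark and Crisan, 2005). Crisan et al. (2021) prove a version for time discretisations. Robustness extends to correlated noise for a scalar observation (Davis, 1980; Davis and Spathopoulos, 1987) and under commutativity conditions (Elliott and Kohlmann, 1981). Crisan et al. (2013) give a counterexample with two sensors and restore continuity by adding the Lévy area to the data. Bugini et al. (2025) and Cass et al. (2025) develop this rough path approach further.

In our setting the observed set changes arbitrarily often. The classical argument, Clark's integration by parts, then produces a boundary term at every change of mask. We control all these terms together and obtain a condition that is both necessary and sufficient. We know of no earlier robustness result for changing masks. On the other hand, several of the works above allow multiplicative noise, which we do not treat.

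For Gaussian processes our question concerns the Lebesgue constant of kriging, whose boundedness was raised by Vazquez and Bect (2009). Known bounds typically concern scalar kernels and quasi-uniform points (Hangelbroek et al., 2010). Theorem 3.1 is vector-valued and places no condition on the points.

We borrow several tools. Orbits of projections onto finitely many hyperplanes are bounded (Aharoni et al., 1984; see also Bauschke and Tung, 2025), and Lemma 3.2 adapts a Lyapunov function from the theory of polyhedral Skorokhod maps (see Krejčí and Vladimirov, 2001). Projecting a minimiser onto a convex set is a standard route to maximum principles (e.g. Diening et al., 2013). The link between fractional Brownian motion with $H<1/2$ and Markovian potential theory appears in Eisenbaum (2003). Lemma 4.2 uses the change of variables behind Ramer (1974). Creating area by rapid loops goes back to McShane (1972).

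### 1.2 Outline of the work

Section 2 fixes the setting. Section 3 proves the maximum principle, and Section 4 uses it to prove the classification. Section 5 gives consequences for the PD-NJ-ODE and for stochastic filtering. Section 6 contains examples.

## 2 Problem setting

### 2.1 Observation patterns and the optimal forecast

Fix $T>0$ and $d\in\mathbb N$, and write $[d]=\{1,\dots,d\}$. An *observation pattern* $\mathcal O=((t_i,S_i))_{1\le i\le n}$ consists of times $0<t_1<\dots<t_n\le T$ and nonempty *masks* $S_i\subseteq[d]$. The data of a path $x$ are
$$\operatorname{obs}(x)=(x_{t_i,j})_{i\le n,\ j\in S_i},$$
and we measure data in the maximum norm $|\cdot|_\infty$. For a process $X$ with $X_0=0$, the optimal forecast is
$$F^{\mathcal O}_t(y)=\mathbb E[X_t\mid \operatorname{obs}(X)=y].$$
We always use the version that is continuous in $y$. For our processes it exists, as shown below, and it is unique because $\operatorname{obs}(X)$ has a positive density. In Krach et al. (2022) the pattern is random and independent of $X$. Their target $\hat X_t$ is $F_t^{\mathcal O}(\operatorname{obs}(X))$, with $\mathcal O$ the pattern realised up to time $t$.

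Let $\mathcal M$ be a family of masks whose union is $[d]$, so that every coordinate can be observed. A pattern is *admissible* if all its masks lie in $\mathcal M$. We write $\overline{\mathcal M}$ for the family of nonempty unions of members of $\mathcal M$.

### 2.2 Notation and assumptions

Let $\Sigma$ be positive definite. After rescaling the coordinates, we may assume that it has unit diagonal. We equip $\mathbb R^d$ with the inner product $\langle x,z\rangle=x^\top\Sigma^{-1}z$ and its norm $\|\cdot\|$. Gradients, orthogonality and operator norms refer to this inner product. The vectors $v_j=\Sigma e_j$ satisfy
$$\langle x,v_j\rangle=x_j,\qquad \|v_j\|=1,$$
so $|x|_\infty\le\|x\|$. Let $Q_S$ be the orthogonal projection onto $E_S=\operatorname{span}\{v_j:j\in S\}$. Then $Q_Sx=Q_Sz$ if and only if $x_j=z_j$ for all $j\in S$. Finally, set
$$\kappa=d/\sqrt{\det\Sigma}.$$

From Section 4 on we make the following assumption.

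**Assumption 1.** The process $X$ solves $dX_t=b(X_t)\,dt+dW_t$ with $X_0=0$, where $W$ is a Brownian motion with covariance $\Sigma$. The drift $b$ is $C^3$, with bounded derivatives of orders one to three.

The drift itself may be unbounded. With $\Omega$ as in (1), we have $\Omega_{kl}=\langle Db\,v_k,v_l\rangle-\langle Db\,v_l,v_k\rangle$. This is the exterior derivative of the one-form $\langle b,dx\rangle$, evaluated at $(v_k,v_l)$.

**Definition 2.1.** The drift is *compatible with* $\mathcal M$ if, for all $S\in\overline{\mathcal M}$ and $k,l\in S$, the function $\Omega_{kl}(x)$ depends only on $(x_j)_{j\in S}$.

## 3 A maximum principle for Gaussian forecasts

For $j\in[d]$ and $u\in[-1,1]$, let
$$P_{j,u}x=x+(u-x_j)v_j$$
be the orthogonal projection onto the hyperplane $\{x_j=u\}$. Let $K$ be the closed convex hull of the orbit of $0$ under all finite compositions of these maps. The maps are affine, so each sends $K$ into itself.

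**Theorem 3.1.** *Let $X$ be centred Gaussian with covariance $r(s,t)\Sigma$, where $r(s,t)=\frac12(s^{2H}+t^{2H}-|t-s|^{2H})$ and $0<H<1$. Let $\Lambda_H(\Sigma)$ be the supremum of $|F_t^{\mathcal O}(y)|_\infty$ over all patterns, all $t\in[t_n,T]$ and all $|y|_\infty\le1$.*

*(a) If $H\le1/2$, then for every pattern, every $y$ and every $t\in[0,T]$,*
$$F_t^{\mathcal O}(y)\in|y|_\infty K\qquad\text{and}\qquad\|F_t^{\mathcal O}(y)\|\le\kappa|y|_\infty.\tag{2}$$
*Moreover $\Lambda_H(\Sigma)=\max_{x\in K}|x|_\infty$, which does not depend on $H$.*

*(b) If $H>1/2$, then $\Lambda_H(\Sigma)=\infty$.*

We first bound $K$.

**Lemma 3.2.** *Every $x\in K$ satisfies $\|x\|\le\kappa$.*

*Proof.* Let $D_S\le1$ be the principal minor of $\Sigma$ indexed by $S$, with $D_\emptyset=1$. Put $a_S=|S|/\sqrt{D_S}$ and
$$\mathcal V(x)=\max_{S\subseteq[d]}\big(a_S^2+\|(1-Q_S)x\|^2\big).$$
We claim that if $|x_j|\le1$, then the maximum is attained at a set containing $j$.

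Suppose that $S\not\ni j$ attains it. Comparison with $\emptyset$ gives $\|Q_Sx\|\le a_S$. Put $S'=S\cup\{j\}$ and write $v_j=Q_Sv_j+\theta e$, with $e\perp E_S$ a unit vector and $\theta=\sqrt{D_{S'}/D_S}$. With $c=\|Q_Sv_j\|=\sqrt{1-\theta^2}$ we have $\theta|\langle x,e\rangle|\le1+ca_S$. Hence
$$\theta^2\big(a_S^2+\langle x,e\rangle^2\big)\le a_S^2+2ca_S+1\le(a_S+1)^2\le\theta^2a_{S'}^2.$$
Since $\|(1-Q_S)x\|^2=\|(1-Q_{S'})x\|^2+\langle x,e\rangle^2$, the set $S'$ also attains the maximum.

The map $P_{j,u}$ leaves the terms with $j\in S$ unchanged. The claim, applied at $P_{j,u}x$, therefore gives $\mathcal V(P_{j,u}x)\le\mathcal V(x)$. On the orbit of $0$ we obtain $\|x\|^2\le\mathcal V(x)\le\mathcal V(0)=\kappa^2$. ∎

*Proof of Theorem 3.1.* (a) By linearity we may assume $|y|_\infty\le1$. Extend $X$ to a two-sided process. The conditional mean path $m$ is the unique path of minimal Cameron–Martin norm with data $y$. The Cameron–Martin space is the homogeneous Sobolev space of order $H+1/2$ (see e.g. Picard, 2011). It consists of the continuous paths with $h_0=0$ for which the squared norm
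$$\int_{\mathbb R}\|\dot h_t\|^2dt\quad(H=\tfrac12),\qquad c_H\iint_{\mathbb R^2}\frac{\|h_t-h_s\|^2}{|t-s|^{2+2H}}\,ds\,dt\quad(H<\tfrac12)$$
is finite.

Let $p_K$ be the nearest point map onto $K$. It is $1$-Lipschitz and fixes $0$, so the norm of $p_K\circ m$ is at most that of $m$. It also preserves the data. Indeed, if $x_j=u\in[-1,1]$, then $P_{j,u}x=x$, and so
$$\|x-P_{j,u}p_Kx\|\le\|x-p_Kx\|.$$
Since $P_{j,u}p_Kx\in K$, uniqueness of the nearest point gives $P_{j,u}p_Kx=p_Kx$, that is, $(p_Kx)_j=u$. Hence $p_K\circ m=m$, which together with Lemma 3.2 proves (2).

For optimality we may ignore the horizon, because rescaling time does not change the forecast weights. As $t\to\infty$ we have $r(s,t)\to\beta s^{2H}$, with $\beta=1$ for $H=1/2$ and $\beta=1/2$ for $H<1/2$. So for a fixed pattern the limit $m_\infty$ exists, and the conditional covariance is $r(s,t)\Sigma+O(1)$ uniformly in $s,t\ge t_n$. Appending the observation $X_{t,j}=u$ replaces $m_\infty$ by
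$$m_\infty+(u-m_{t,j})\frac{\beta t^{2H}v_j+O(1)}{t^{2H}+O(1)}\ \xrightarrow{t\to\infty}\ (1-\beta)m_\infty+\beta P_{j,u}m_\infty.$$
The closure of the set of all $m_\infty$ with $|y|_\infty\le1$ is therefore invariant under $(1-\beta)\operatorname{id}+\beta P_{j,u}$. The iterates of this map converge to $P_{j,u}$, so the closure contains the orbit of $0$. This gives $\Lambda_H(\Sigma)\ge\max_K|x|_\infty$.

(b) Observe one coordinate $Z$, and put $\Delta=Z_1-Z_{1-\delta}$. As $\delta\to0$,
$$\operatorname{Cov}(Z_2,\Delta\mid Z_1)=H(2-2^{2H-1})\delta+o(\delta),\qquad \operatorname{Var}(\Delta\mid Z_1)\le\delta^{2H}.$$
Their quotient is $\mathbb E[Z_2\mid Z_{1-\delta}=-1,Z_1=0]$, and it tends to infinity. ∎

## 4 Robustness guarantees for diffusions

**Theorem 4.1.** *Let Assumption 1 hold.*

*(a) Suppose that $b$ is compatible with $\mathcal M$. There is $C=C(b,\Sigma,T)$ such that, for every admissible pattern, every $R\ge1$ and all data with $|y|_\infty,|y'|_\infty\le R$,*
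$$\big|\mathbb E[\varphi(X)\mid\operatorname{obs}(X)=y]-\mathbb E[\varphi(X)\mid\operatorname{obs}(X)=y']\big|\le e^{CR^4}|y-y'|_\infty\tag{3}$$
*for every path functional $\varphi$ that is $1$-Lipschitz in the supremum norm. In particular, this bound holds for each coordinate of $F_t^{\mathcal O}$. Moreover,*
$$\mathbb E\Big[\sup_{t\le T}\|X_t\|\ \Big|\ \operatorname{obs}(X)=y\Big]\le CR^2.\tag{4}$$

*(b) Suppose that $b$ is not compatible with $\mathcal M$. There are $c,R>0$ with the following property. For every large $n$ there exist an admissible pattern $\mathcal O$ with at most $n$ times, a time $t$ not before the last of them, and data $y,y'$ bounded by $R$, such that*
$$|y-y'|_\infty\le R/n\qquad\text{and}\qquad|F_t^{\mathcal O}(y)-F_t^{\mathcal O}(y')|_\infty\ge c.$$

Throughout Sections 4.1–4.4, constants depend only on $(b,\Sigma,T)$ and remain valid for shorter horizons. We use the sub-Gaussian norm $\|Z\|_{\psi_2}=\inf\{a>0:\mathbb Ee^{Z^2/a^2}\le2\}$ and the following standard facts (Vershynin, 2018).

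- It dominates each $L^r$ norm up to a constant, and $\mathbb Ee^{\lambda Z}\le2\exp(\lambda^2\|Z\|_{\psi_2}^2)$.
- A bound $\mathbb Ee^{\lambda Z}\le e^{C\lambda^2}$ for all $|\lambda|\ge1$ implies $\|Z\|_{\psi_2}\le C'$.
- If $Z$ is an $a$-Lipschitz function of a standard Gaussian vector, then $\|Z-\mathbb EZ\|_{\psi_2}\le Ca$, in every dimension.

### 4.1 Representation of the conditional law

Fix a pattern. Let $m^y$ be the conditional mean path of $W$ given $\operatorname{obs}(W)=y$. It is linear in $y$ and has the form
$$m^y_t=\sum_{i\le n}\sum_{j\in S_i}\lambda_{ij}\min(t,t_i)\,v_j.\tag{5}$$
By Theorem 3.1, $\sup_t\|m_t^y\|\le\kappa|y|_\infty$.

The residual $\xi=W-m^{\operatorname{obs}(W)}$ is independent of $\operatorname{obs}(W)$. Its supremum $\xi^\star=\sup_t\|\xi_t\|$ is at most $(1+\kappa)\sup_t\|W_t\|$, so
$$\|\xi^\star\|_{\psi_2}\le C.\tag{6}$$
Given its values at the $t_i$, the process $\xi$ consists of Brownian bridges followed by a Brownian motion. It is therefore a semimartingale once these values are included in the initial $\sigma$-algebra.

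For a continuous semimartingale $x$, and in particular for a piecewise linear path, define
$$G(x)=\int_0^T\langle b(x_t),\circ\,dx_t\rangle-\int_0^TV(x_t)\,dt,\qquad V=\tfrac12\big(\|b\|^2+\operatorname{tr}Db\big).$$
By Girsanov's theorem, the law of $X$ has density $e^{G}$ with respect to that of $W$. Bayes' formula gives
$$\mathbb E[\varphi(X)\mid\operatorname{obs}(X)=y]=\mathbb E[\rho^y\varphi(m^y+\xi)],\qquad\rho^y=\frac{e^{G(m^y+\xi)}}{\mathbb Ee^{G(m^y+\xi)}}.\tag{7}$$
Section 4.4 shows that the right-hand side is well defined and continuous for all $y$.

We work with piecewise linear approximations. Let $\pi$ be a partition of $[0,T]$ containing all $t_i$, and let $\xi^\pi$ be the linear interpolation of $\xi$ along $\pi$. As the mesh tends to zero, $G(m^y+\xi^\pi)\to G(m^y+\xi)$ in probability, by the usual approximation of Stratonovich integrals.

Let $\mathcal H$ be the space of paths that start at $0$ and are piecewise linear along $\pi$, with inner product $(g,h)_{\mathcal H}=\int\langle\dot g,\dot h\rangle dt$. Let $\mathcal H_{\mathcal O}$ be the subspace of paths with zero data. By (5), the orthogonal projection onto it is
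$$\Pi g=g-m^{\operatorname{obs}(g)}.$$
Hence $\xi^\pi$ is a standard Gaussian vector in $\mathcal H_{\mathcal O}$. For an orthonormal basis $(h^\alpha)$ of $\mathcal H_{\mathcal O}$,
$$\sum_\alpha\|h^\alpha\|_{L^2}^2=\mathbb E\|\xi^\pi\|^2_{L^2}\le dT^2.\tag{8}$$

### 4.2 Moment bounds that are uniform in the pattern

The two lemmas of this section hold for all patterns, admissible or not, and all $\pi$. Let $\Phi(t,z)\in\mathbb R^d$ be measurable and $C^1$ in $z$, with $\Phi(\cdot,0)$ bounded. Write $D\Phi$ for its derivative in $z$, and put
$$I_\Phi(h)=\int_0^T\langle\Phi(t,h_t),dh_t\rangle.$$

**Lemma 4.2.** *Suppose $\|D\Phi\|\le a$. Then $|\mathbb EI_\Phi(\xi^\pi)|\le Ca$. If moreover $a\|h\|_{L^2}\le\frac12\|h\|_{\mathcal H}$ for all $h\in\mathcal H_{\mathcal O}$, then*
$$\mathbb E\exp\Big(I_\Phi(\xi^\pi)-\tfrac12\int_0^T\|\Phi(t,\xi_t^\pi)\|^2dt\Big)\le e^{C(a+a^2)}.\tag{9}$$

*Proof.* Define $U:\mathcal H_{\mathcal O}\to\mathcal H_{\mathcal O}$ by $(U(h),g)_{\mathcal H}=\int\langle\Phi(t,h_t),\dot g_t\rangle dt$. Then $I_\Phi(h)=(U(h),h)_{\mathcal H}$, and
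$$\|U(h)\|_{\mathcal H}^2\le\int\|\Phi(t,h_t)\|^2dt,\qquad\|DU(h)g\|_{\mathcal H}\le a\|g\|_{L^2}.$$
By (8), the Hilbert–Schmidt norm satisfies $\|DU\|_{HS}^2\le a^2dT^2$.

The trace is controlled by the maximum principle. Let $t$ lie in the interior of a cell $J$ of $\pi$, let $e$ be a unit vector, and let $g\in\mathcal H$ have derivative $e\mathbf 1_J/|J|$. Then $(h,g)_{\mathcal H}=\langle\dot h_t,e\rangle$ and $\sup_s\|g_s\|\le1$. Thus (2) gives
$$\Big\|\sum_\alpha h^\alpha_t\langle\dot h^\alpha_t,e\rangle\Big\|=\|(\Pi g)_t\|\le1+\kappa.$$
Letting $e$ run through an orthonormal basis of $\mathbb R^d$, we obtain
$$|\operatorname{tr}DU(h)|=\Big|\int_0^T\sum_\alpha\langle D\Phi(t,h_t)h_t^\alpha,\dot h_t^\alpha\rangle dt\Big|\le adT(1+\kappa).$$
Gaussian integration by parts gives $\mathbb EI_\Phi(\xi^\pi)=\mathbb E\operatorname{tr}DU(\xi^\pi)$, which proves the first claim.

Under the additional hypothesis, $\|DU\|\le1/2$. So $\operatorname{id}-U$ is a diffeomorphism, and a change of variables yields
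$$1=\mathbb E\Big[\det\big(1-DU(\xi^\pi)\big)\exp\big(I_\Phi(\xi^\pi)-\tfrac12\|U(\xi^\pi)\|_{\mathcal H}^2\big)\Big].$$
The power series of the logarithm gives $\log\det(1-DU)\ge-\operatorname{tr}DU-\|DU\|_{HS}^2$, and (9) follows. ∎

**Lemma 4.3.** *(a) If $\|\Phi\|\le a$ and $\|D\Phi\|\le a$, then $\|I_\Phi(\xi^\pi)\|_{\psi_2}\le Ca$.*

*(b) There is $p=p(b,\Sigma,T)>1$ such that $\mathbb Ee^{pG(\xi^\pi)}\le C$. Moreover, $\mathbb EG(\xi^\pi)\ge-C$.*

*Proof.* For $N\in\mathbb N$ we enlarge $\mathcal O$ to a pattern $\mathcal O'$. For each $1\le i\le N$, add complete observations at the nonzero endpoints of a cell of $\pi$ containing $iT/N$. Paths in $\mathcal H_{\mathcal O'}$ vanish at all times $iT/N$, so
$$\|h\|_{L^2}\le(T/N)\|h\|_{\mathcal H}\qquad(h\in\mathcal H_{\mathcal O'}).\tag{10}$$
Write $\xi^\pi=\bar\xi+\xi'$, with $\xi'$ the projection onto $\mathcal H_{\mathcal O'}$. The two parts are independent, and $\bar\xi$ is standard Gaussian in a space of dimension at most $2Nd$.

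(a) By homogeneity, take $a=1$. For $|\lambda|\ge1$ choose $N=\lceil2|\lambda|T\rceil$. Then
$$\lambda I_\Phi(\xi^\pi)\le\lambda^2T+\tfrac14\|\bar\xi\|_{\mathcal H}^2+\lambda\int_0^T\langle\Phi(t,\bar\xi_t+\xi'_t),d\xi'_t\rangle.$$
By (10) we can apply (9) to $\mathcal O'$, conditionally on $\bar\xi$. The exponential of the last term therefore has conditional expectation at most $e^{C\lambda^2}$. Also $\mathbb E\exp(\|\bar\xi\|_{\mathcal H}^2/4)\le2^{Nd}$. Hence $\mathbb Ee^{\lambda I_\Phi(\xi^\pi)}\le e^{C\lambda^2}$.

(b) The lower bound follows from Lemma 4.2 and (6).

For the upper bound, $\operatorname{tr}Db$ is bounded, so we may replace $G$ by
$$G_0(h)=\int\langle b(h),dh\rangle-\tfrac12\|b(h)\|_{L^2}^2=\tfrac12\|h\|_{\mathcal H}^2-\tfrac12\|\dot h-b(h)\|_{L^2}^2.$$
Gronwall's inequality gives $\|h\|_{\mathcal H}\le C(1+\|\dot h-b(h)\|_{L^2})$. Hence $G_0(h)\le(\frac12-2c)\|h\|_{\mathcal H}^2+C$ for some $c\in(0,1/4)$.

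Let $\ell=\sup\|Db\|$ and $w=b(\bar\xi+\xi')-b(\bar\xi)$, so that $\|w_t\|\le\ell\|\xi'_t\|$. Expanding gives
$$G_0(\xi^\pi)=G_0(\bar\xi)+\int\langle b(\bar\xi),d\xi'\rangle+\int\langle w,\dot{\bar\xi}-b(\bar\xi)\rangle dt+\int\langle w,d\xi'\rangle-\tfrac12\|w\|_{L^2}^2.$$
Integrate the second term by parts, using $\xi'_0=\xi'_T=0$. The second and third terms are then at most $C(1+\|\bar\xi\|_{\mathcal H})\|\xi'\|_{L^2}$. By Young's inequality,
$$G_0(\xi^\pi)\le C+(\tfrac12-c)\|\bar\xi\|_{\mathcal H}^2+C_1\|\xi'\|_{L^2}^2+\int\langle w,d\xi'\rangle,$$
with $C$ and $C_1$ independent of $N$.

Choose $p\in(1,2]$ with $p(1-2c)<1$, and put $\gamma=8\ell^2+4C_1$. Fix $N\ge8\ell T$ with $4\gamma T^2\le N^2$. By Cauchy–Schwarz,
$$\mathbb E\Big[e^{pC_1\|\xi'\|_{L^2}^2+p\int\langle w,d\xi'\rangle}\Big|\bar\xi\Big]^2\le\mathbb E\Big[e^{2p\int\langle w,d\xi'\rangle-2p^2\|w\|_{L^2}^2}\Big|\bar\xi\Big]\ \mathbb Ee^{\gamma\|\xi'\|_{L^2}^2}.$$
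The first factor is bounded by (9). By (8) and (10), the quadratic form $\|\cdot\|_{L^2}^2$ on $\mathcal H_{\mathcal O'}$ has eigenvalues $\mu_\alpha\le(T/N)^2$ with sum at most $dT^2$. So the second factor is $\prod_\alpha(1-2\gamma\mu_\alpha)^{-1/2}\le e^{2\gamma dT^2}$. Finally,
$$\mathbb E\exp\big(p(\tfrac12-c)\|\bar\xi\|_{\mathcal H}^2\big)\le\big(1-p(1-2c)\big)^{-Nd}.$$
Together these bounds give $\mathbb Ee^{pG_0(\xi^\pi)}\le C$. ∎

### 4.3 Integration by parts along changing masks

For $m=m^y$ and $h\in\mathcal H_{\mathcal O}$ we write $G(m+h)=G(h)+A+B$, where
$$A=\int_0^T\langle b(m+h),dm\rangle,\qquad B=\int_0^T\langle b(m+h)-b(h),dh\rangle-\int_0^T\big(V(m+h)-V(h)\big)dt.$$
Only $A$ involves the variation of $m$. We write $\partial$ for the derivative with respect to $y$ in a fixed direction $\tilde y$ with $|\tilde y|_\infty\le1$, and put $\tilde m=m^{\tilde y}$.

**Lemma 4.4.** *Let $R\ge1$, $|y|_\infty\le R$ and $h=\xi^\pi$.*

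*(a) For every pattern, $\|B\|_{\psi_2}+\|\partial B\|_{\psi_2}\le CR^2$ and $\|A\|_{\psi_2}+\|\partial A\|_{\psi_2}\le CnR^2$.*

*(b) If $b$ is compatible with $\mathcal M$ and the pattern is admissible, then*
$$\|A-\mathbb EA\|_{\psi_2}+\|\partial A-\mathbb E\partial A\|_{\psi_2}\le CR^2.$$

*Proof.* (a) Apply Lemma 4.3(a) to $b(m_t+z)-b(z)$ and to $Db(m_t+z)\tilde m_t$. For the terms involving $V$, use $\|\nabla V(x)\|\le C(1+\|x\|)$ and (6). The variations of $m$ and $\tilde m$ are at most $2\kappa nR$ and $2\kappa n$, so $|A|+|\partial A|\le CnR(R+\xi^\star)$.

(b) *Step 1: a tree of intervals.* For an interval $I$, let $S(I)\in\overline{\mathcal M}\cup\{\emptyset\}$ be the set of coordinates observed in its interior. The root of the tree is $[0,T]$. If $S(I)=\emptyset$, then $I$ is a leaf.

Otherwise, let $s_0$ be the left endpoint of $I$. Let $s_{i+1}$ be the first time in the interior of $I$ such that every coordinate of $S(I)$ is observed in $(s_i,s_{i+1}]$, as long as such a time exists. At least $s_1$ exists. These times cut $I$ into its children. Every child $J$ has $S(J)\subsetneq S(I)$, so there are at most $d+1$ generations.

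For a child $J$ of $I$, put $S'(J)=S(I)$. Let $J^+=J$, unless $J$ is the last child, in which case $J^+$ is the union of $J$ and its left neighbour. For the root put $S'(J)=[d]$ and $J^+=[0,T]$.

If $g\in\mathcal H_{\mathcal O}$, then each coordinate of $g$ indexed by $S'(J)$ vanishes somewhere in $J^+$. For the root this holds because $g_0=0$. Within one generation, the intervals $J^+$ cover almost every point at most twice. Since $\|Q_Sx\|\le C\max_{j\in S}|x_j|$, summing over all nodes gives
$$\sum_J\sup_{t\in J}\|Q_{S'(J)}g_t\|\le C\sum_J\int_{J^+}\|\dot g_t\|dt\le C\|g\|_{\mathcal H}.\tag{11}$$
By (5), the path $(1-Q_{S(J)})m$ is affine on $J$. So (2) gives
$$\int_J\|(1-Q_{S(J)})\,dm\|\le2\kappa R,\tag{12}$$
and likewise for $\tilde m$ with $R=1$.

Define
$$A_S(J)=\int_J\langle b(Q_S(m+h)),Q_S\,dm\rangle.$$
Then $A=A_{[d]}([0,T])$ and $A_\emptyset=0$. Telescoping along the tree gives
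$$A=\sum_J\big(A_{S'(J)}(J)-A_{S(J)}(J)\big).\tag{13}$$

*Step 2: a potential for each node.* Fix $J$, and write $S=S(J)$ and $S'=S'(J)$. For $x,z\in\mathbb R^d$ put
$$w_1=Q_{S'}\big((1-Q_S)x+z\big),\qquad w_2=Q_Sz.$$
Since $Q_Sw_1=Q_Sw_2$, compatibility gives $\Omega_{kl}(u+w_1)=\Omega_{kl}(u+w_2)$ for $u\in E_S$ and $k,l\in S$. So the one-form $\langle b(u+w_1)-b(u+w_2),du\rangle$ on $E_S$ is closed. Its potential, evaluated at $u=Q_Sx$, is
$$\phi_J(x,z)=\int_0^1\langle b(sQ_Sx+w_1)-b(sQ_Sx+w_2),Q_Sx\rangle\,ds.$$
Moving $x$ along $E_S$ does not change $w_1$ or $w_2$. Therefore
$$Q_S\nabla_x\phi_J(x,z)=Q_S\big(b(Q_{S'}(x+z))-b(Q_S(x+z))\big).$$
Put $\chi_J(x,z)=Q_{S'}b(Q_{S'}(x+z))-\nabla_x\phi_J(x,z)$. The chain rule for $\phi_J(m_t,h_t)$ gives
$$A_{S'}(J)-A_S(J)=[\phi_J(m,h)]_J+\int_J\langle\chi_J(m,h),(1-Q_S)\,dm\rangle-\int_J\langle\nabla_z\phi_J(m,h),dh\rangle,\tag{14}$$
where $[\cdot]_J$ is the increment over $J$.

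Both $\phi_J$ and $\chi_J$ depend on $z$ only through $Q_{S'}z$. Consider their derivatives that include at least one differentiation in $z$, of total order at most three for $\phi_J$ and at most two for $\chi_J$. By Assumption 1, all of these are bounded by $CR$ on $\{\|x\|\le\kappa R\}$.

*Step 3: summation.* By (13) and (14), $A=\Gamma(h)+I_\Phi(h)$. Here $\Gamma$ collects the first two terms of (14) over all nodes, and
$$\Phi(t,z)=-\sum_J\mathbf 1_J(t)\nabla_z\phi_J(m_t,z).$$
For almost every $t$ this sum has at most $d+1$ terms. Hence $\Phi$, $\partial\Phi$ and their $z$-derivatives are bounded by $CR$. Lemma 4.3(a) bounds $I_\Phi(\xi^\pi)$ and $\partial I_\Phi(\xi^\pi)$ by $CR$ in the $\psi_2$ norm.

For $g,h\in\mathcal H_{\mathcal O}$, the derivative bounds together with (12) and (11) give
$$|\Gamma(h+g)-\Gamma(h)|\le CR^2\sum_J\sup_{t\in J}\|Q_{S'(J)}g_t\|\le CR^2\|g\|_{\mathcal H}.$$
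The same estimate holds for $\partial\Gamma$, whose term at $J$ is
$$[\langle\nabla_x\phi_J,\tilde m\rangle]_J+\int_J\langle D_x\chi_J\,\tilde m,(1-Q_S)\,dm\rangle+\int_J\langle\chi_J,(1-Q_S)\,d\tilde m\rangle.$$
Gaussian concentration, applied to $\Gamma(\xi^\pi)$ and $\partial\Gamma(\xi^\pi)$, completes the proof. ∎

The mean $\mathbb EA$ can be of order $n$ even for a compatible drift. This does no harm, because it cancels in (7).

### 4.4 Sufficiency

*Proof of Theorem 4.1(a).* Fix $1<q<q'<p$, with $p$ from Lemma 4.3(b). For any drift satisfying Assumption 1 and any pattern, Hölder's inequality and Lemmas 4.3(b) and 4.4(a) give
$$\|e^{G(m^y+\xi^\pi)}\|_{L^{q'}}\le e^{Cn^2R^4}.\tag{15}$$
These weights therefore converge in $L^q$ as the mesh tends to zero, and the limit also satisfies (15). So $\rho^y$ is well defined and is the $L^q$ limit of the normalised weights $\rho^y_\pi$.

Let $a=R^2$ in the situation of Lemma 4.4(b), and $a=nR^2$ in general. Put $\Delta=B+A-\mathbb EA$. Then $\|\Delta\|_{\psi_2}+\|\partial\Delta\|_{\psi_2}\le Ca$, and
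$$\rho_\pi^y=\frac{e^{G(\xi^\pi)+\Delta}}{\mathbb Ee^{G(\xi^\pi)+\Delta}},\qquad\partial\rho_\pi^y=\rho_\pi^y\big(\partial\Delta-\mathbb E[\rho_\pi^y\,\partial\Delta]\big).$$
By Jensen's inequality and Lemma 4.3(b), the denominator is at least $e^{-Ca}$. Hölder's inequality gives $\|\rho_\pi^y\|_{L^{q'}}\le e^{Ca^2}$, and then $\|\partial\rho_\pi^y\|_{L^q}\le e^{Ca^2}$. These moment bounds are locally uniform in $y$, which also justifies differentiating under the expectations. Integrating along the segment from $y$ to $y'$ and passing to the limit, we obtain
$$\|\rho^y\|_{L^q}\le e^{Ca^2},\qquad\|\rho^y-\rho^{y'}\|_{L^q}\le e^{Ca^2}|y-y'|_\infty.$$

We may assume $\varphi(0)=0$. By (7), (2) and (6), the left-hand side of (3) is at most
$$\kappa|y-y'|_\infty+\|\rho^y-\rho^{y'}\|_{L^q}\,\|\kappa R+\xi^\star\|_{L^{q/(q-1)}}\le e^{Ca^2}|y-y'|_\infty.\tag{16}$$
With $a=nR^2$, this shows that (7) is always the continuous version. With $a=R^2$, it proves (3).

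For small $c>0$, the inequalities of Jensen and Hölder together with (6) give
$$\exp\big(c\,\mathbb E[\rho^y\xi^\star]^2\big)\le\mathbb E\big[\rho^ye^{c(\xi^\star)^2}\big]\le2e^{Ca^2}.$$
Thus $\mathbb E[\rho^y\xi^\star]\le Ca$, and (4) follows. ∎

### 4.5 Necessity

We first show that unions of masks can be imitated by admissible patterns.

**Lemma 4.5.** *Let $\mathcal O$ have $n$ times and masks in $\overline{\mathcal M}$, and fix $t\in[t_n,T]$ and $R\ge1$. There are admissible patterns $\mathcal O^1,\mathcal O^2,\dots$, each with at most $dn$ times in $(0,t_n]$, and an isometry $\iota$ for $|\cdot|_\infty$ with $\iota0=0$, such that $F_t^{\mathcal O^\nu}(\iota y)\to F_t^{\mathcal O}(y)$ whenever $|y|_\infty\le R$.*

*Proof.* Write each $S_i$ as a union of at most $d$ members of $\mathcal M$. Observe these at distinct times that tend to $t_i$ from below. The resulting data $Y^\nu$ of $X$ converge almost surely to $\iota Y$, where $Y=\operatorname{obs}(X)$ and $\iota$ repeats entries as needed.

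By (16) in the general case, the functions $F^\nu=F_t^{\mathcal O^\nu}$ have a common Lipschitz constant on the ball of radius $R$. They are uniformly bounded there, because $\mathbb E\|F^\nu(Y^\nu)\|\le\mathbb E\|X_t\|$ and $\liminf\mathbb P(|Y^\nu|_\infty<R)>0$. Pass to a subsequence converging uniformly to some $\bar F$.

For continuous $g$ supported in the ball, the identity $\mathbb E[X_tg(Y^\nu)]=\mathbb E[F^\nu(Y^\nu)g(Y^\nu)]$ passes to the limit. Hence $\bar F(\iota Y)=\mathbb E[X_t\mid Y]$ on $\{|Y|_\infty<R\}$. By continuity, $\bar F\circ\iota=F_t^{\mathcal O}$ on the ball. ∎

*Proof of Theorem 4.1(b).* There are $S\in\overline{\mathcal M}$, $k,l\in S$ and $x\in\mathbb R^d$ with $(1-Q_S)\nabla\Omega_{kl}(x)\ne0$. Let $\gamma_\varepsilon$ be the closed polygon in $E_S$ with vertices $0,\ \varepsilon v_k,\ \varepsilon(v_k+v_l),\ \varepsilon v_l$. By Stokes' theorem,
$$\Theta_\varepsilon(z):=\oint_{z+\gamma_\varepsilon}\langle b,dx\rangle=\int_0^\varepsilon\!\!\int_0^\varepsilon\Omega_{kl}(z+\alpha v_k+\beta v_l)\,d\alpha\,d\beta.$$
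The function $\vartheta=d\Theta_\varepsilon/d\varepsilon$ is bounded, with bounded first and second derivatives. As $\varepsilon\to0$ we have $\nabla\vartheta/(2\varepsilon)\to\nabla\Omega_{kl}$. Fix $\varepsilon$ so that $(1-Q_S)\nabla\vartheta(x)\ne0$.

*Step 1: two initial observations.* Observe $X_s=x$ completely at $s=T/2$. At time $s+\delta$, with $\delta<T/4$, observe the coordinates in $S$, with values $x_j$ again. Let $\nu_\delta$ be the conditional law of $X_{s+\delta}$.

Apply (7) with horizon $s+\delta$. The factor from $[0,s]$ cancels by independence. On $[s,s+\delta]$ we have $m=x$, and $\xi$ is the sum of a Brownian bridge in $E_S$ and an independent Brownian motion in $E_S^\perp$. So $\nu_\delta$ is the law of $x+\sqrt\delta\,\zeta$, with $\zeta$ standard Gaussian in $E_S^\perp$, reweighted by the factor from $[s,s+\delta]$.

By Brownian scaling, this factor tends to $1$ in probability as $\delta\to0$. It is bounded in $L^p$, by Lemma 4.3(b) for the drift $b(x+\cdot)$ and Fatou's lemma. A Taylor expansion of $\vartheta$ now gives
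$$\delta^{-1}\operatorname{Cov}_{z\sim\nu_\delta}(z,\vartheta(z))\to\mathbb E[\zeta\langle\nabla\vartheta(x),\zeta\rangle]=(1-Q_S)\nabla\vartheta(x)\ne0.$$
Fix $\delta$ for which this covariance is nonzero. Let $\mu(a)$ be the mean of the probability measure proportional to $e^{a\vartheta}\nu_\delta$. The covariance equals $\mu'(0)$, so we can fix $a\in(0,1]$ with $\mu(a)\ne\mu(0)$.

*Step 2: loops.* For $N\in\mathbb N$ and $\varepsilon'\in[\varepsilon,\varepsilon+1]$, consider the polygon that runs $N$ times around $x+\gamma_{\varepsilon'}$ and then $N$ times backwards around $x+\gamma_\varepsilon$. Append $8N$ observations with mask $S$ at equidistant times in $(s+\delta,t]$, where $t=s+\delta+\eta$. As data, take the $S$-coordinates of the successive vertices.

Apply (7) with horizon $t$. On $[s+\delta,t]$ the path $m$ is this polygon. There, $\xi-\xi_{s+\delta}$ is $\sqrt\eta$ times a time-rescaled semimartingale whose law does not depend on $\eta$. As $\eta\to0$, the contribution of this interval to $G$ therefore converges in probability to
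$$N(\Theta_{\varepsilon'}-\Theta_\varepsilon)(x+\xi_{s+\delta}).$$
The bound (15) does not depend on $\eta$. So the forecast at time $t$ converges to the mean of the probability measure proportional to
$$\exp\big(N(\Theta_{\varepsilon'}-\Theta_\varepsilon)\big)\,\nu_\delta.\tag{17}$$

For $\varepsilon'=\varepsilon$ this mean is $\mu(0)$. For $\varepsilon'=\varepsilon+a/N$ the exponent converges uniformly to $a\vartheta$ as $N\to\infty$, so the mean tends to $\mu(a)$. The two data vectors belong to the same pattern, are bounded uniformly in $N$, and differ by at most $2/N$. For large $N$ and then small $\eta$, their forecasts differ by more than $|\mu(a)-\mu(0)|_\infty/2$.

The pattern has $8N+2$ times and masks in $\overline{\mathcal M}$. Lemma 4.5, with $N=\lfloor n/(10d)\rfloor$, completes the proof. ∎

**Remark 4.6.** The two polygons in Step 2 become uniformly close, but the signed areas they enclose in the $(x_k,x_l)$-plane differ by $2a\varepsilon(1-\Sigma_{kl}^2)$ in the limit. The second level of the signature, which the PD-NJ-ODE takes as an input, detects this difference.

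## 5 Consequences for forecasting and filtering

### 5.1 Rounded data and the growth bound

**Corollary 5.1.** *Let $b$ be compatible with $\mathcal M$, let the pattern be admissible, and put $Y=\operatorname{obs}(X)$. With $C$ independent of the pattern, the following hold.*

*(a) If $Y^\varepsilon$ is $Y$ rounded to multiples of $\varepsilon\le1$, and $R\ge1$, then almost surely on $\{|Y|_\infty\le R\}$,*
$$\big|\mathbb E[X_t\mid Y^\varepsilon]-\mathbb E[X_t\mid Y]\big|_\infty\le e^{CR^4}\varepsilon.$$

*(b) For $t\in(t_n,T]$ we have $|F_{t_n}^{\mathcal O}(y)|_\infty+|\partial_tF_t^{\mathcal O}(y)|_\infty\le C(1+|y|_\infty)^2$.*

*Proof.* The forecast $\mathbb E[X_t\mid Y^\varepsilon]$ is an average of $F_t^{\mathcal O}$ over the rounding cell containing $Y$. So (a) follows from (3). For (b), use $\partial_tF_t^{\mathcal O}(y)=\mathbb E[b(X_t)\mid Y=y]$ and (4). ∎

Part (b) verifies the growth inequality in Assumption 4 of Krach et al. (2022), with exponent $2$, for nonlinear diffusions with incomplete observations. Their treatment of general Itô diffusions (Section 7.1) requires complete observations. Example 6.3 shows that the inequality can fail without compatibility.

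### 5.2 Stochastic filtering

Split the coordinates into a signal and sensors. Suppose that the drift depends only on the signal, and write $h_k$ for the drift of sensor $k$.

In the training scheme of Krach et al. (2022, Section 6), each mask contains either all sensors or all coordinates. By Theorem 4.1, the forecast is robust if and only if, for all sensors $k,l$, the function
$$\sum_{j\text{ signal}}\big(\Sigma_{jk}\partial_jh_l-\Sigma_{jl}\partial_jh_k\big)$$
is constant. It vanishes when the signal and sensor noises are independent, and when there is only one sensor. These are the classical cases of Clark and Davis.

The generalised scheme in their Appendix A allows every coordinate to be observed separately. Take $\Sigma=I$. For a signal coordinate $j$ and a sensor $k$ we have $\Omega_{jk}=\partial_jh_k$, so robustness forces each $h_k$ to be a sum of functions of single signal coordinates. Thus partial observations of the signal can destroy Clark's robustness, even for independent noises.

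## 6 Examples

**Example 6.1 (Two correlated Brownian motions).** Let $d=2$ and $\Sigma_{12}=\varrho$. Write $x=c_1v_1+c_2v_2$. The map $P_{1,u}$ replaces $c_1$ by $u-\varrho c_2$, and $P_{2,u}$ acts symmetrically. So the supremum of $|c_j|$ over the orbit of $0$ is $1/(1-|\varrho|)$. After applying $P_{1,u}$, the point is $(u,\ \varrho u+(1-\varrho^2)c_2)$. Hence
$$\Lambda_H(\Sigma)=1+2|\varrho|\qquad(H\le1/2).$$
In the experiment of Krach et al. (2022, Section 8.4) we have $\varrho=0.9$, and the optimal constant is $2.8$.

**Example 6.2 (Drifts that are robust for all masks).** For $d\le2$, every drift is compatible. In any dimension, compatibility is a linear condition on $b$. It holds for the following drifts and their sums:

- affine drifts, for which $\Omega$ is constant;
- gradient drifts $b=\Sigma(\partial_1f,\dots,\partial_df)^\top$, for which $\Omega=0$;
- decoupled drifts $b_k=g_k(x_k)$, for which $\Omega_{kl}=\Sigma_{kl}(g_l'(x_l)-g_k'(x_k))$;
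- if $\Sigma=I$, pair interactions $b_k=\sum_{l\ne k}g_{kl}(x_k,x_l)$.

**Example 6.3 (Bounded data and unbounded forecasts).** Let $d=3$, $\Sigma=I$ and
$$b(x)=(0,\ \sin x_1\tanh x_3,\ 0).$$
Then $\Omega_{12}=\cos x_1\tanh x_3$ depends on $x_3$. In Section 4.5 take $S=\{1,2\}$, $x=0$ and $\varepsilon'=1$, and omit the backward loops. All data lie in $\{0,1\}$. The measure (17) becomes $\exp(N\sin(1)\tanh z_3)\,\nu_\delta$, where $\nu_\delta$ has a finite mean and is equivalent to Lebesgue measure on the third axis. After normalisation, the mean of $z_3$ tends to infinity with $N$.

So the forecast of the Brownian motion $X_{\cdot,3}$ is unbounded on these data. Since the forecast is continuous and $X$ has full support in path space, no bound in terms of the running maximum holds almost surely for all patterns. This concerns the worst case only. It does not affect $L^2$ guarantees under integrability conditions, such as those of Krach et al. (2026).

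## 7 Conclusion

For diffusions with additive noise, robustness of the optimal forecast is decided by the curl of the drift and the unions of admissible masks. The sensitivity to errors in $n$ observations is either bounded or grows at least linearly in $n$. We do not claim that the dependence on $R$ in (3) and (4) is optimal. The corresponding classification for multiplicative noise and for path-dependent drifts remains open.

## References

- R. Aharoni, P. Duchet, B. Wajnryb (1984). Successive projections on hyperplanes. *J. Math. Anal. Appl.* 103.
- H. H. Bauschke, T. T. Tung (2025). On a result by Meshulam. arXiv:2506.22553.
- F. Bugini, P. K. Friz, K. Lê, H. Zhang (2025). Rough stochastic filtering. arXiv:2509.11825.
- T. Cass, D. Crisan, A. Iannucci (2025). Nonlinear stochastic filtering with Volterra Gaussian noises. arXiv:2506.09637.
- J. M. C. Clark (1978). The design of robust approximations to the stochastic differential equations of nonlinear filtering. In *Communication Systems and Random Process Theory*.
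- J. M. C. Clark, D. Crisan (2005). On a robust version of the integral representation formula of nonlinear filtering. *Probab. Theory Related Fields* 133.
- D. Crisan, J. Diehl, P. K. Friz, H. Oberhauser (2013). Robust filtering: correlated noise and multidimensional observation. *Ann. Appl. Probab.* 23.
- D. Crisan, A. Lobbe, S. Ortiz-Latorre (2021). Pathwise approximations for the solution of the non-linear filtering problem. arXiv:2101.03957.
- M. H. A. Davis (1980). On a multiplicative functional transformation arising in nonlinear filtering theory. *Z. Wahrsch. Verw. Gebiete* 54.
- M. H. A. Davis, M. P. Spathopoulos (1987). Pathwise nonlinear filtering for nondegenerate diffusions with noise correlation. *SIAM J. Control Optim.* 25.
- L. Diening, C. Kreuzer, S. Schwarzacher (2013). Convex hull property and maximum principle for finite element minimisers of general convex functionals. *Numer. Math.* 124.
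- N. Eisenbaum (2003). On the infinite divisibility of squared Gaussian processes. *Probab. Theory Related Fields* 125.
- R. J. Elliott, M. Kohlmann (1981). Robust filtering for correlated multidimensional observations. *Math. Z.* 178.
- T. Hangelbroek, F. J. Narcowich, J. D. Ward (2010). Kernel approximation on manifolds I: bounding the Lebesgue constant. *SIAM J. Math. Anal.* 42.
- C. Herrera, F. Krach, J. Teichmann (2021). Neural jump ordinary differential equations: consistent continuous-time prediction and filtering. *ICLR*.
- F. Krach, O. Löthgren, J. Teichmann (2026). Operator neural jump ODEs: $L^2$-optimal prediction in function spaces. arXiv:2607.23110.
- F. Krach, M. Nübel, J. Teichmann (2022). Optimal estimation of generic dynamics by path-dependent neural jump ODEs. arXiv:2206.14284; published in *Stochastic Process. Appl.* (2026).
- P. Krejčí, A. Vladimirov (2001). Lipschitz continuity of polyhedral Skorokhod maps. *Z. Anal. Anwend.* 20.
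- E. J. McShane (1972). Stochastic differential equations and models of random processes. *Proc. Sixth Berkeley Symp.*, vol. 3.
- J. Picard (2011). Representation formulae for the fractional Brownian motion. *Séminaire de Probabilités XLIII*.
- R. Ramer (1974). On nonlinear transformations of Gaussian measures. *J. Funct. Anal.* 15.
- E. Vazquez, J. Bect (2009). Pointwise consistency of the kriging predictor with known mean and covariance functions. arXiv:0912.1479.
- R. Vershynin (2018). *High-Dimensional Probability*. Cambridge University Press.
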